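# Latency of the LU step in RCLUPPr: a tight tradeoff with the pivot threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** RCLUPPr applies LU factorization with partial pivoting to a tall-skinny matrix $X\in\mathbb R^{m\times n}$ before sketching. Its variant RCLUr drops the pivoting for speed. We ask how many communication steps are needed between these two choices, when the rows lie on $p$ processors and the multipliers must be at most $\tau$. Suppose that $p$ and the message length are polynomial in $n$, and that $X$ is sufficiently tall. The answer is $\Theta(n\log p)$ for $\tau=1$, $\Theta(n\log p/\log n)$ for every fixed $\tau>1$, and $\Theta((n/\tau^2)\log p)$ for $\tau=n^\alpha$ with $0<\alpha\le1/2$. The lower bounds are unconditional. They allow randomization, arbitrary local computation and data-dependent routing. The upper bounds are deterministic. Thus the LU step reaches the latency of the remaining steps only when multipliers of order $\sqrt n$, up to a logarithmic factor, are accepted.

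**Keywords:** LU factorization, QR factorization, threshold pivoting, communication lower bounds

## 1 Introduction

### 1.1 Developments of communication-avoiding factorizations

For a tall-skinny matrix distributed by rows, TSQR [6], CholeskyQR2 [3] and randomized CholeskyQR [5] use a constant number of global reductions. Their latency is $O(\log p)$ communication steps. LU factorization with partial pivoting (LUPP), which preconditions CholeskyQR in [4], usually takes one reduction per column.

Tournament pivoting [7] and its rank-revealing version [8] select a whole panel of pivots in one reduction. Their worst-case bounds grow exponentially with the height of the reduction tree. Batch pivoting [10] and threshold pivoting [11] also relax the pivot rule to save communication.

Ballard, Demmel, Holtz and Schwartz [9, Section 3.2] remark that conventional partial pivoting appears incompatible with optimal communication. Vavasis [12] proves that it is P-complete, which concerns computational depth and does not bound communication. None of these works determines the communication needed for a prescribed bound on the multipliers.

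### 1.2 RCLUPPr and RCLUr

RCLUPPr [1, 2] computes
$$
LU=PX,\qquad HY_0=\Omega L,\qquad Y_1=Y_0U,\qquad W=XY_1^{-1},
$$
and then applies CholeskyQR2 to $W$. Here $\Omega$ is a sketch matrix and $HY_0$ is a thin QR factorization. Its predecessor RCLUPP [2] pivots on the small matrix $\Omega X$ and needs only three reductions in total.

Guan et al. [1] find that pivoting on $X$ improves robustness but costs time. They therefore also propose RCLUr, which does not pivot. These two algorithms are the endpoints of a family.

**Definition 1.1.** Let $X$ have full column rank and let $\tau\ge1$. A *$\tau$-LU factorization* is a factorization $PX=LU$ with $P$ a permutation, $U$ upper triangular, $L$ unit lower trapezoidal and $|l_{ij}|\le\tau$.

Equivalently, each pivot has modulus at least $1/\tau$ times the largest modulus in its reduced column. RCLUPPr has $\tau=1$, and RCLUr has $\tau=\infty$. Our question is the following.

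> How much latency can be saved by raising $\tau$, and at which threshold does the LU step become as cheap in latency as the QR factorization that it preconditions?

### 1.3 Innovative points

We show that the answer is governed by $n/\tau^2$. The lower bound has two new ingredients.

The first is a family of matrices on which every $\tau$-LU factorization must follow a hidden chain of pointers, with about $\tau^2$ columns per pointer. The difficulty is that rejected rows stay in the Schur complement and could become admissible pivots later. A group of orthogonal matrices with small entries keeps them inadmissible throughout the elimination.

The second is a proof that following each pointer costs $\Omega(\log p)$ steps, even when the processors choose their destinations adaptively.

The information argument descends from two-party pointer chasing [13]. See [14] for recent bounds and [23] for its use in networks. Counting the processors affected by a change of input follows Cook, Dwork and Reischuk [15]. Our matrix groups come from standard small-bias codes [19].

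The upper bounds apply Barvinok's approximation of convex bodies [16] and the John ellipsoid iteration of [18] to a panel of the Schur complement. Taking a union of locally selected rows is the composable coreset approach, as in [17].

### 1.4 Outline and notation

Section 2 collects the known tools. Section 3 states and proves the bounds. Section 4 discusses their scope, and Section 5 concludes.

We write $[M]=\{1,\dots,M\}$ and $\log=\log_2$. The largest modulus of an entry of $A$ is $\|A\|_{\max}$. Shannon entropy in bits is $\operatorname{Ent}$. For a random variable $Y$ in a finite set, $D(Y\mid F)$ is the total variation distance from the conditional law of $Y$ given $F$ to the uniform law. It is a function of $F$ with values in $[0,1]$.

## 2 Some lemmas

### 2.1 Information and character sums

**Lemma 2.1.** Suppose that $Y_1,\dots,Y_M$ are independent and uniform given $G$. For every finite random variable $F$,
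$$
\frac1M\sum_{x=1}^M\mathbb E\,D(Y_x\mid G,F)\le\sqrt{\operatorname{Ent}(F)/M}.
$$

*Proof.* By independence and the chain rule, the mutual informations satisfy $\sum_x I(Y_x;F\mid G)\le\operatorname{Ent}(F)$. Apply Pinsker's inequality and Jensen's inequality [21]. ∎

**Lemma 2.2 (Weil; [20, Theorem 5.38]).** Let $b$ be a power of two, and let $g\in\mathbb F_b[t]$ have odd degree. With $\operatorname{Tr}$ the trace to $\mathbb F_2$,
$$
\Big|\sum_{t\in\mathbb F_b}(-1)^{\operatorname{Tr}g(t)}\Big|\le(\deg g-1)\sqrt b .
$$

### 2.2 Selection of rows

**Lemma 2.3 ([16, Lemma 3.1]).** Every finite set $\mathcal Y\subset\mathbb R^N$ has a subset $\mathcal S$ of at most $4N$ points such that $\max_{\mathcal Y}|\ell|\le3\sqrt N\max_{\mathcal S}|\ell|$ for every linear functional $\ell$.

The next lemma is Barvinok's argument [16, Section 3.2], stated for finite sets. Let $\mathcal T_r$ be the Chebyshev polynomial of degree $r$.

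**Lemma 2.4.** Put $N=\binom{b+r}{r}$, and suppose that $\tau>1$ and $\mathcal T_r(\tau)\ge3\sqrt N$. Every finite set $\mathcal Y\subset\mathbb R^b$ has a subset $\mathcal S$ of at most $4N$ points with
$$
\max_{y\in\mathcal Y}|y^\top c|\le\tau\max_{y\in\mathcal S}|y^\top c|\qquad\text{for all }c\in\mathbb R^b. \tag{1}
$$

*Proof.* Map each $y$ to its $N$ monomials of degree at most $r$, and apply Lemma 2.3. If $|y^\top c|\le1$ on $\mathcal S$, then $|\mathcal T_r(y^\top c)|\le3\sqrt N\le\mathcal T_r(\tau)$ on $\mathcal Y$. Hence $|y^\top c|\le\tau$ on $\mathcal Y$. Rescaling $c$ gives (1). ∎

## 3 Theoretical results for the LU step

### 3.1 Settings and the main theorems

**Assumption 3.1.** There are $p\ge2$ processors, where $p$ is a power of two, and each holds $m/p$ rows of $X$. In one *step*, each processor may send one message of at most $B\ge\log p$ bits to a processor of its choice. It may receive any number of messages. Contents and destinations may depend arbitrarily on the sender's rows, the messages it received earlier and shared random bits. Local computation is free.

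An algorithm *computes a $\tau$-LU factorization in $T$ steps* if it always stops after $T$ steps and, for every full-rank input, with probability at least $2/3$ all processors output the factor $U$ of one such factorization. RCLUPPr needs $U$ to form $Y_1$. Requiring it on every processor, rather than on one, adds at most $\log p$ steps.

**Theorem 3.2 (Lower bound).** Let $n\ge2$, $1\le\tau\le\sqrt n$ and $\Lambda=\log(npB)$. Suppose that
$$
m/p\ge10^7n^5B\log p. \tag{2}
$$
Every algorithm that computes a $\tau$-LU factorization in $T$ steps satisfies
$$
T\ge c\left(1+\frac{n}{\tau^2\min\{\Lambda,\ (\Lambda/\log(2\tau))^2\}}\right)\log p, \tag{3}
$$
where $c>0$ is an absolute constant. For $\tau=1$, it also satisfies
$$
T\ge\max\Big\{n-1,\ \frac{n-2}{14}\log p\Big\}. \tag{4}
$$
Both bounds hold even for inputs whose entries have $O(\Lambda)$ bits.

**Theorem 3.3 (Upper bound).** In exact arithmetic, a $\tau$-LU factorization can be computed deterministically with either of the following costs.

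**(a)** Let $\tau\ge\tau_0>1$, and let $r$ be an integer with $\tau_0^{r/2}\ge36$. Put
$$
\theta=\frac{(\tau_0-1)\ln\tau_0}{2\tau_0^2},\qquad b=\max\{1,\lfloor\theta r\tau^2\rfloor\}.
$$
Then $\lceil n/b\rceil\log p$ steps suffice. Each message consists of at most $p\tau^{2r}$ rows of $X$ and their indices.

**(b)** Let $\tau\ge\sqrt2$ and $b=\lfloor\tau^2/2\rfloor$. Then $\lceil n/b\rceil(\lceil\log m\rceil+1)\log p$ steps suffice, with messages of $O(b^2n)$ real numbers.

Part (a) matches the lower bound. Part (b) takes more steps, but its messages have a length independent of $p$ and $m$.

**Corollary 3.4.** Let $n\to\infty$, with $p,B,m$ bounded by polynomials in $n$, $B\ge pn^3$ and $m\ge pn^6B$. Let the entries have $C\log n$ bits, for a sufficiently large constant $C$. The optimal number of steps is as follows.

| Threshold | Optimal number of steps |
|---|---|
| $\tau=1$ | $\Theta(n\log p)$ |
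| fixed $\tau>1$ | $\Theta(n\log p/\log n)$ |
| $\tau=n^\alpha$, fixed $0<\alpha\le1/2$ | $\Theta(n^{1-2\alpha}\log p)$ |

For all $2\le\tau\le\sqrt n$, the upper and lower bounds differ by a factor $O(\sqrt{\log n})$.

### 3.2 Some lemmas on following a pointer

The *transcript* of a run lists every message, with its step, sender and destination. The *view* of a processor consists of its input and the messages it has received.

**Lemma 3.5 (Spread of a difference).** Consider two runs of a deterministic algorithm whose inputs differ at only one processor. If the transcripts agree through step $t$, then at most $3^j$ processors have different views after step $t+j$.

*Proof.* After step $t$, at most one view differs. Only a processor with different views can send differently in the next step. It affects at most two other processors, one in each run. ∎

We now define the *pointer problem* with $K$ layers and $M$ keys. The odd-numbered processors form the team for the odd layers, and the even-numbered processors form the team for the even layers. For each $(k,x)\in[K]\times[M]$, choose

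- an owner $\omega(k,x)$, uniformly in the team for layer $k$;
- a value $f(k,x)$, uniformly in $[M]$.

All choices are independent. The input $J_q$ of processor $q$ lists the triples $(k,x,f(k,x))$ that it owns. Set
$$
z_0=1,\qquad o_k=\omega(k,z_{k-1}),\qquad z_k=f(k,z_{k-1}).
$$
Every processor must output $z_K$.

**Lemma 3.6 (Cost of the pointer problem).** Suppose that an algorithm solves this problem in $T\ge1$ steps with probability at least $0.65$, and that
$$
M\ge10^4K^3(4pTB+\log M). \tag{5}
$$
Then $T\ge K$ and $T\ge\frac{K-1}{14}\log p$.

*Proof.* By averaging, we may fix the shared random bits. Let $\Pi$ be the transcript, and put
$$
\eta=\sqrt{K(4pTB+\log M)/M}.
$$
By (5), $K\eta\le0.01$.

For each $k$, we compare the real run with an auxiliary run in which the input of $o_k$ is resampled. We show that $z_{k+1}$ stays hidden until $o_{k+1}$ sees a difference between the runs, and that this difference takes long to arrive.

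**Step 1: product structure.** Call a random variable $F$ *separable* if, for each of its values $\varphi$, there are nonnegative functions $g_{q,\varphi}$ with
$$
\Pr(F=\varphi\mid J_1,\dots,J_p)=\prod_qg_{q,\varphi}(J_q). \tag{6}
$$
Suppose that disjoint groups of processors have independent inputs, given some function of the input. By Bayes' rule, they remain independent when we also condition on a separable variable. Each group's law is reweighted by its own factors in (6). In particular, the $J_q$ are independent given $(\omega,F)$.

Call $J_q$ *consistent* with a partial transcript $\pi$ if processor $q$, on receiving the messages addressed to it in $\pi$, sends exactly those attributed to it in $\pi$. The transcript begins with $\pi$ if and only if every $J_q$ is consistent with $\pi$.

**Step 2: the auxiliary runs.** We construct times $0=t_1\le\dots\le t_K\le T$ and separable variables $H_k$. The variable $H_k$ determines $t_k$, the first $t_k$ steps of $\Pi$, the pointers $z_0,\dots,z_{k-1}$ and the owners $o_1,\dots,o_k$. Start with $H_1=o_1$.

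Suppose that $H_k$ has been constructed and $k<K$. Given $(\omega,H_k)$, draw a copy $J'$ of $J_{o_k}$, conditionally independent of all the real inputs. By (6), its law depends only on $H_k$ and on the keys owned by $o_k$. Let $\Pi'_k$ be the complete transcript obtained when $J'$ replaces $J_{o_k}$. The modified input has the same conditional law as the real one, so $\Pi'_k$ and $\Pi$ agree through step $t_k$.

The variable $F_k=(H_k,\Pi'_k)$ is separable. For $q\ne o_k$, the new factor is the indicator that $J_q$ is consistent with $\Pi'_k$. For $q=o_k$, it is the probability that $J'$ is consistent with $\Pi'_k$. Moreover, $\Pi'_k$ is independent of $J_{o_k}$ given $(\omega,H_k)$. Hence
$$
\mathbb E\,D(z_k\mid\omega,F_k)=\delta_k,\qquad\text{where }\delta_k:=\mathbb E\,D(z_k\mid\omega,H_k). \tag{7}
$$

For $q\ne o_k$, let $s_q$ be the first step in which $q$ receives different messages in $\Pi$ and $\Pi'_k$. Put $s_q=\infty$ if there is no such step. Define
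$$
t_{k+1}=\min\{T,s_{o_{k+1}}\},\qquad H_{k+1}=(F_k,z_k,o_{k+1},\Pi_{\le t_{k+1}}).
$$
Given $F_k$, prescribing $z_k=x$ is a condition on $J_{o_k}$ alone. Prescribing also $o_{k+1}=o$ is a condition on $J_o$ alone. Given these data, $t_{k+1}$ is a stopping time for $\Pi$, so prescribing $\Pi_{\le t_{k+1}}$ adds only consistency conditions. Thus $H_{k+1}$ is separable.

A processor has at most $p2^{B+1}\le2^{3B}$ possible actions in a step. The variable $F_k$ is determined by at most $K$ transcripts, $K$ pointers and $K$ owners. Therefore
$$
\operatorname{Ent}(F_k)\le K(3pTB+\log M+\log p)\le M\eta^2. \tag{8}
$$

**Step 3: the next pointer stays hidden.** Write $o=o_{k+1}$. Since the teams alternate, $o\ne o_k$. Before step $t_{k+1}$, processor $o$ receives the same messages in both runs. Through step $t_{k+1}$, it therefore sends the same messages in both.

It follows that every input of $o$ that is consistent with $\Pi'_k$ is also consistent with $\Pi_{\le t_{k+1}}$. So the law of $J_o$ given $(\omega,H_{k+1})$ equals its law given $(\omega,F_k)$. With
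$$
\Delta(x)=D(f(k+1,x)\mid\omega,F_k),
$$
this says that $\delta_{k+1}=\mathbb E\,\Delta(z_k)$. Since $0\le\Delta\le1$, equations (7) and (8) and Lemma 2.1 give
$$
\delta_{k+1}\le\delta_k+\frac1M\sum_x\mathbb E\,\Delta(x)\le\delta_k+\eta. \tag{9}
$$
As $\delta_1=0$, we obtain $\delta_k\le(k-1)\eta$.

On the event $t_K=T$, the variable $H_K$ determines the whole transcript. Given $(\omega,H_K)$, the output of a processor outside the team for layer $K$ is then independent of $z_K$. Hence the probability that the algorithm succeeds and $t_K=T$ is at most $\delta_K+1/M\le0.02$. Consequently,
$$
\Pr(t_K<T)\ge0.63. \tag{10}
$$
On this event, $t_{k+1}=s_{o_{k+1}}>t_k$ for every $k<K$. Thus $T\ge K$. This completes the proof if $K=1$ or $\log p\le14$, so assume otherwise.

**Step 4: the next owner is hard to find.** Fix $k<K$ and put $h=p/2$. Order the team for layer $k+1$ by $s_q$, breaking ties by index. Let $\rho_k$ be the fraction of its other $h-1$ members that precede $o_{k+1}$. We claim that
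$$
\mathbb E\rho_k\ge0.49. \tag{11}
$$

Fix a partition of this team into pairs. Let $\bar\omega$ record the owners in all other layers and, in layer $k+1$, only the pair that owns each key. Let the bit $\beta_x$ specify which member of its pair owns $(k+1,x)$. Given $\bar\omega$, these bits are independent and uniform.

Treat each pair as a group, and each processor of the other team as a group. These groups have independent inputs given $\bar\omega$, and hence also given $(\bar\omega,F_k)$.

Now reveal $(\bar\omega,F_k)$ and the inputs of the other team. They determine $x=z_k$ and the pair $\Gamma$ that owns $(k+1,x)$. Reveal also the inputs of all pairs except $\Gamma$. By independence, the law of $\beta_x$ is still its law given $(\bar\omega,F_k)$.

The revealed data determine which member of $\Gamma$ comes first in the order. Indeed, through step $\min_{q\in\Gamma}s_q$, both members send the messages recorded in $\Pi'_k$. The real run can thus be simulated through that step without their inputs.

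Put $\Delta'(x)=D(\beta_x\mid\bar\omega,F_k)$, which is a function of $(\omega,F_k,x)$. Arguing as in (9),
$$
\Pr(o_{k+1}\text{ precedes its partner})\le\tfrac12+\mathbb E\,\Delta'(z_k)\le\tfrac12+\delta_k+\eta\le0.51 .
$$
The runs do not depend on the partition into pairs. Averaging over all partitions makes the partner uniform among the other $h-1$ members. This proves (11).

**Step 5: adding the delays.** Let $\bar\rho$ be the mean of $\rho_1,\dots,\rho_{K-1}$. Since $\bar\rho\le1$, (11) gives
$$
\Pr(\bar\rho\ge1/8)\ge\frac{0.49-1/8}{7/8}>0.41 .
$$
By (10), some outcome has both $t_K<T$ and $\bar\rho\ge1/8$. For this outcome, Lemma 3.5 and convexity give
$$
3^{t_{k+1}-t_k}\ge1+\rho_k(h-1)\ge h^{\rho_k}.
$$
Taking logarithms and summing over $k$, we get $T\ge\frac{K-1}{8}\log_3(p/2)$. For $\log p>14$, this is at least $\frac{K-1}{14}\log p$. ∎

### 3.3 Some lemmas on forced pivots

**Lemma 3.7 (A group with small entries).** Let $d\ge1$ and $0<\varepsilon\le1/3$. There are a power of two
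$$
b=O\left(\varepsilon^{-2}\min\Big\{d+\log\frac1\varepsilon,\ \Big\lceil\frac d{\log(1/\varepsilon)}\Big\rceil^2\Big\}\right)
$$
and orthogonal $b\times b$ matrices $Z(a)$, $a\in\mathbb F_2^d$, with entries in $b^{-1}\mathbb Z$, such that
$$
Z(0)=I_b,\qquad Z(a)Z(a')=Z(a+a'),\qquad \|Z(a)\|_{\max}\le\varepsilon\quad(a\ne0).
$$

*Proof.* Let $S$ be the symmetric orthogonal matrix with entries $b^{-1/2}(-1)^{\operatorname{Tr}(it)}$, for $i,t\in\mathbb F_b$. Given functions $\phi_a:\mathbb F_b\to\mathbb F_2$ that depend linearly on $a$, set
$$
Z(a)=S\operatorname{diag}\big((-1)^{\phi_a(t)}\big)S,\qquad
Z(a)_{ij}=\frac1b\sum_t(-1)^{\phi_a(t)+\operatorname{Tr}((i+j)t)}.
$$
Only the bound on the entries remains to be arranged. We give two choices and use the one with the smaller $b$.

First, choose the linear map $a\mapsto\phi_a$ uniformly at random. For $a\ne0$, each entry of $Z(a)$ is a mean of $b$ independent signs. By Hoeffding's inequality, the bound fails with probability at most $2^{d+1}be^{-\varepsilon^2b/2}$. This is less than one for some $b=O(\varepsilon^{-2}(d+\log(1/\varepsilon)))$.

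Second, put $\nu=\lceil d/\log(1/\varepsilon)\rceil$, and let $b$ be the least power of two with $b\ge4\nu^2/\varepsilon^2$. Since $\nu\log b\ge d$, we can embed $\mathbb F_2^d$ linearly in $\mathbb F_b^\nu$. Take
$$
\phi_a(t)=\operatorname{Tr}(a_1t^3+a_2t^5+\dots+a_\nu t^{2\nu+1}).
$$
For $a\ne0$, Lemma 2.2 gives $\|Z(a)\|_{\max}\le2\nu/\sqrt b\le\varepsilon$. ∎

We use this group to encode the pointer problem. Let $M$ be a power of two, and apply Lemma 3.7 with
$$
\varepsilon=\frac1{3\tau},\qquad d=\log M+\lceil\log n\rceil. \tag{12}
$$
Suppose that $K=\lfloor n/b\rfloor-1\ge1$. Identify $[M]$ with $\mathbb F_2^{\log M}$. Choose distinct $g_1,\dots,g_{K+1}\in\mathbb F_2^{\lceil\log n\rceil}$, and define the labels
$$
a(k,x)=(x,\ g_k+g_{k+1})\in\mathbb F_2^d .
$$

Split the first $(K+1)b$ columns into blocks of width $b$. The matrix $X$ has the following rows, and all unspecified entries are zero.

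- The owner of $(1,z_0)$ holds a block of $b$ rows $R(1,z_0)$. It has $I_b$ in block column $1$ and $Z(a(1,f(1,z_0)))$ in block column $2$.
- For $2\le k\le K$ and $x\in[M]$, the owner of $(k,x)$ holds a block of $b$ rows $R(k,x)$. It has $-Z(a(k-1,x))$ in block column $k-1$ and $Z(a(k,f(k,x)))$ in block column $k+1$.
- Processor $1$ holds the coordinate rows $e_j^\top$ for $Kb<j\le n$.

Each processor can form its rows from its own input.

**Lemma 3.8 (Forced threshold pivots).** This matrix has full column rank, and all its $\tau$-LU factorizations have the same factor $U$. For $1\le k\le K$, the nonzero blocks in block row $k$ of $U$ are
$$
U_{kk}=I_b,\qquad U_{k,k+1}=Z(\alpha_k),\qquad\text{where }\alpha_k=a(k,z_k).
$$
In particular, $U$ determines $z_K$.

*Proof.* We show by induction that the pivots in block column $k$ are the rows of $R(k,z_{k-1})$, in order, and that they give the stated block row of $U$. Suppose that this holds for the earlier blocks. After their elimination, block column $k$ contains three kinds of nonzero blocks.

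*Rows of layer $k$.* For $k\ge2$, the rows $R(k,x)$ now contain
$$
Z(a(k-1,x))Z(\alpha_{k-1})=Z\big((x+z_{k-1},0)\big).
$$
This is $I_b$ if $x=z_{k-1}$. Otherwise its entries have modulus at most $\varepsilon$. For $k=1$, the only block is $I_b$ by construction.

*Rows of layer $k+1$.* These rows have not changed and contain $-Z(a(k,x))$. The label is nonzero because $g_k\ne g_{k+1}$, so the entries have modulus at most $\varepsilon$.

*Rejected rows of a layer $j<k$.* Consider $R(j,x)$ with $x\ne z_{j-1}$. Put $v=f(j,x)$ and $\xi=(x+z_{j-1},0)$. Eliminating block column $j$ leaves $Z(a(j,v))-Z(\xi+\alpha_j)$ in block column $j+1$. Eliminating a later block column $i$ moves this block one position to the right and multiplies it by $-Z(\alpha_i)$. In block column $k$ it is therefore
$$
\pm\big[Z(a(j,v)+\sigma)-Z(\xi+\alpha_j+\sigma)\big],\qquad\sigma=\alpha_{j+1}+\dots+\alpha_{k-1}.
$$
The second component of each of these two labels telescopes to $g_j+g_k\ne0$. Hence the entries have modulus at most $2\varepsilon$.

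Thus each column of the block has one entry equal to $1$, and all its other entries have modulus at most $2\varepsilon<1/\tau$. The entry $1$ is the only admissible pivot. Its row vanishes in the other columns of the block, so the elimination leaves those columns unchanged. The earlier pivot rows vanish in block column $k+1$, so $R(k,z_{k-1})$ still contains $Z(\alpha_k)$ there. This completes the induction.

The estimate for rejected rows also holds for $k=K+1$. The coordinate rows are therefore the forced pivots in all remaining columns. Finally, $Z$ is injective, since $Z(a)\ne I_b$ for $a\ne0$. So $U_{K,K+1}$ determines $z_K$. ∎

For $\tau=1$, one column per pointer suffices. We use the usual lifting of points to a parabola. Put $K=n-1$ and $\lambda_x=x/(2M)\in(0,1/2]$.

- The owner of $(1,z_0)$ holds a row with entries $(2,\ 2\lambda_{f(1,z_0)})$ in columns $1,2$.
- For $2\le k\le K$, the owner of $(k,x)$ holds a row with entries
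$$
\big(-2\lambda_x,\quad 2-\lambda_x^2,\quad(2+\lambda_x^2)\lambda_{f(k,x)}\big)
$$
in columns $k-1,k,k+1$.
- Processor $1$ holds $2e_n^\top$.

**Lemma 3.9 (Forced partial pivots).** This matrix has full column rank, and its LUPP pivots are unique. They satisfy $u_{k,k+1}/u_{kk}=\lambda_{z_k}$ for $1\le k\le K$.

*Proof.* We use induction, with the additional claim that $U$ is bidiagonal. In column $1$, the first row has entry $2$, and all other entries have modulus at most $1$.

Let $2\le k\le K$ and $\lambda=\lambda_{z_{k-1}}$. The reduced entry of row $(k,x)$ in column $k$ is
$$
2-\lambda_x^2+2\lambda_x\lambda=2+\lambda^2-(\lambda-\lambda_x)^2\in[7/4,9/4].
$$
Its unique maximum is $2+\lambda^2$, attained at $x=z_{k-1}$. Rows of layer $k+1$ have entries of modulus at most $1$ in this column.

A rejected row of layer $j$ has, in column $j+1$, a difference of two numbers in $[0,9/8]$. Each later elimination moves this entry to the right and multiplies it by some $-\lambda_{z_i}$. Its modulus thus stays below $2$.

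So row $(k,z_{k-1})$ is the pivot, and it has the stated ratio. The same estimate shows that $2e_n^\top$ is the last pivot. ∎

### 3.4 Proof of Theorem 3.2

First give processor $1$ the rows of either $I_n$ or $2I_n$, and make all other rows zero. The factors $U$ are $I_n$ and $2I_n$. For some choice of the random bits both runs succeed, so all $p$ final views differ. Lemma 3.5 gives
$$
T\ge\log_3p\ge\tfrac12\log p. \tag{13}
$$

We may assume that $T\le n\log p$, since otherwise both claims hold. Let $M$ be the least power of two with
$$
M\ge10^6n^4pB\log p .
$$
Then $\log M=O(\Lambda)$ and $\log M\le26npB\log p$. Hence (5) holds for every $K\le n$.

Encode a random pointer problem by either construction of Section 3.3, with $b=1$ for the second. The number of keys owned by a processor is dominated by a binomial variable with mean $2KM/p$. By Chernoff's bound, some processor owns more than $4KM/p$ keys with probability at most $pe^{-2KM/(3p)}<0.01$.

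Outside this event, each processor has at most
$$
4KMb/p+n\le4nM/p+n\le10^7n^5B\log p
$$
rows. By (2), it can pad them with zero rows to obtain exactly $m/p$. A processor with too many rows discards the surplus.

By Lemmas 3.8 and 3.9, the factorization algorithm now solves the pointer problem with probability at least $0.99\cdot\frac23>0.65$. For $\tau=1$, Lemma 3.6 with $K=n-1$ gives (4).

For general $\tau$, Lemma 3.6 with $K=\lfloor n/b\rfloor-1$ gives
$$
14T\ge(n/b-3)\log p .
$$
This inequality is trivial if $K<1$. Adding eight times (13) yields $22T\ge(1+n/b)\log p$. Finally, (12), Lemma 3.7 and $\tau\le\sqrt n$ give
$$
b=O\big(\tau^2\min\{\Lambda,(\Lambda/\log(2\tau))^2\}\big).
$$
This proves (3). In both constructions, the entries are bounded dyadic rationals with $O(\Lambda)$ bits. ∎

### 3.5 Proof of Theorem 3.3

Both parts use the following procedure.

> **Algorithm 1: $\tau$-LU factorization with panels of width $b$.** For each panel:
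>
> 1. Each processor reduces its rows by the pivot rows already chosen. Let $y_i$ be reduced row $i$, restricted to the panel.
> 2. The processors select a set $\mathcal S$ that satisfies (1) for the set of all $y_i$. Every processor receives the corresponding rows of $X$.
> 3. Every processor chooses the pivots of the panel by partial pivoting within $\mathcal S$, breaking ties by row index.

At any stage within a panel, the reduced entry of row $i$ in the current column is $y_i^\top c$. The vector $c$ depends only on the pivots already chosen, and rows already used have entry zero. By (1), every entry has modulus at most $\tau$ times that of the chosen pivot. The pivot is nonzero because $X$ has full column rank.

Thus Algorithm 1 gives a $\tau$-LU factorization. Every processor knows all pivot rows, and hence $U$. It remains to implement line 2.

#### 3.5.1 One exchange per panel

If $b=1$, each processor selects a row with largest $|y_i|$. Otherwise put $N=\binom{b+r}r$ and
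$$
\zeta=\frac{\tau_0}{\tau^2-\tau_0}\le\frac{\tau_0^2}{(\tau_0-1)\tau^2}.
$$
Then $1+1/\zeta=\tau^2/\tau_0$ and $\zeta b\le\frac r2\ln\tau_0$. The binomial theorem gives
$$
N\le(1+1/\zeta)^r(1+\zeta)^b\le\tau^{2r}\tau_0^{-r/2}\le\tau^{2r}/36 .
$$
Hence $3\sqrt N\le\tau^r/2\le\mathcal T_r(\tau)$.

Each processor applies Lemma 2.4 to its own rows. The union of the selected sets satisfies (1) for all rows. A butterfly exchange delivers this union to every processor in $\log p$ steps, with at most $p\tau^{2r}$ rows per message. This proves (a).

#### 3.5.2 Short messages

We use the iteration of Cohen, Cousins, Lee and Yang [18] and recall its short analysis. Let the panel have width $b'\le b$, and put $G(w)=\sum_iw_iy_iy_i^\top$. Starting from $w_i^{(1)}=b'/m$, compute
$$
w_i^{(t+1)}=w_i^{(t)}\,y_i^\top G(w^{(t)})^{-1}y_i,\qquad1\le t\le\ell:=\lceil\log m\rceil .
$$
Each iteration takes one butterfly reduction of a $b'\times b'$ matrix. Nonzero rows keep positive weights, so the matrices are invertible. The weights are at most one and sum to $b'$.

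Let $\bar w$ be the mean of $w^{(1)},\dots,w^{(\ell)}$. For $y\ne0$, the function
$$
G\mapsto(y^\top G^{-1}y)^{-1}=\min_{y^\top c=1}c^\top Gc
$$
is positive and concave. So $\log(y^\top G^{-1}y)$ is convex in $G$, and for $y_i\ne0$,
$$
y_i^\top G(\bar w)^{-1}y_i\le\big(w_i^{(\ell+1)}/w_i^{(1)}\big)^{1/\ell}\le2 .
$$

By Carathéodory's theorem, a weighted set of rows can be replaced by at most $b(b+1)/2+1$ of its members, with nonnegative weights that preserve $G$ and the total weight. Apply one fixed rule for this reduction locally, and again after each merge of one further butterfly exchange. Every processor obtains the same set $\mathcal S$, and for all $i$ and $c$,
$$
(y_i^\top c)^2\le2c^\top G(\bar w)c\le2b\max_{y\in\mathcal S}(y^\top c)^2 .
$$
Since $2b\le\tau^2$, (1) holds. Each message contains $O(b^2)$ weighted rows of $X$. This proves (b). ∎

### 3.6 Proof of Corollary 3.4

For large $n$, (2) holds and $\Lambda=\Theta(\log n)$. For $\tau=1$, one butterfly reduction per column matches (4).

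For the other cases, apply Theorem 3.3(a) with
$$
r=\Big\lfloor\frac{\log n}{2\log\tau}\Big\rfloor\ge1 .
$$
For fixed $\tau>1$, take $\tau_0=\tau$. For varying $\tau\ge2$, take $\tau_0=36^2$ if $\tau\ge36^2$, and $\tau_0=2$ otherwise. In each case, $\tau_0^{r/2}\ge36$ for large $n$.

A message has at most $pn$ rows, so it fits in $B$ bits. The number of steps is
$$
O\left(\Big(1+\frac{n\log\tau}{\tau^2\log n}\Big)\log p\right).
$$
This matches (3) for fixed $\tau$ and for $\tau=n^\alpha$. For $2\le\tau\le\sqrt n$, the ratio of the two bounds is
$$
O\big(\min\{\log\tau,\ \log n/\log\tau\}\big)=O(\sqrt{\log n}).\qquad∎
$$

## 4 Discussions

**The order of LU factorization and sketching.** In exact arithmetic, $\Omega PX=HY_1$. So RCLUPPr, like RCLUPP, preconditions with an $R$-factor of a sketch of the input. RCLUPP takes $O(\log p)$ steps. Under (2), every implementation of RCLUPPr that forms its LUPP factors takes $\Omega(n\log p)$ steps. The robustness reported in [1] therefore comes with a factor $n$ in worst-case latency. In the setting of Corollary 3.4, a constant threshold recovers only a factor $\log n$.

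**Conditioning and rounding.** The lower bound does not rely on extreme conditioning or on close ties. In Lemma 3.8, both $U$ and the leading square block of $L$ have the form $I_n+E$, with $E$ nilpotent and $\|E\|_2\le1$. All multipliers have modulus at most one. Hence
$$
\kappa_2(U)\le2n,\qquad\kappa_2(L)\le n\sqrt{mn}.
$$
Every intermediate entry of the elimination is a multiple of $b^{-2}$ of modulus at most $3$. The elimination is thus exact with $2\log b+2$ significant bits.

Moreover, $Z(a+a')$ is a symmetric involution different from $I_b$ when $a\ne a'$, so $\|Z(a)-Z(a')\|_2=2$. Any approximation to $U$ with spectral error below one still reveals the pointers.

**Comparison with tournament pivoting.** With one exchange per panel of width $b$, Theorem 3.3(a) guarantees multipliers $O(\sqrt b)$ for every $p$. The known worst-case bound for tournament pivoting is exponential in $b\log p$ [7], although its messages are shorter. Theorem 3.2 shows that the exponent $1/2$ cannot be improved.

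**Limitations.** Condition (2) requires very tall matrices. Its constant and its power of $n$ have not been optimized, and the theorem says nothing about square matrices. The results concern the size of the multipliers, whereas the error analysis in [1] also needs bounds on the condition numbers of the computed factors. The upper bounds count communication only, and no timing experiments were performed.

For thresholds between constants and powers of $n$, a factor of up to $\sqrt{\log n}$ remains. A gap of the same form occurs in the bounds on the dimension needed for many almost orthogonal vectors [22].

## 5 Conclusions

Between RCLUPPr and RCLUr lies a family of LU steps indexed by the bound $\tau$ on the multipliers. For sufficiently tall matrices, each global exchange can advance the factorization by about $\tau^2$ columns, up to logarithmic factors, and no algorithm can do better in the worst case. The bounds match up to constants for partial pivoting, for fixed thresholds and for polynomial thresholds. The LU step attains the latency of CholeskyQR at $\tau=n^{1/2+o(1)}$.
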